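\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}

\title{A sharp existence criterion and sufficient conditions for uniqueness of the least favorable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A least favorable noise for a real random variable $X$ is a centered random variable $Y$, independent of $X$, which maximizes the mean square error of the best predictor of $X$ from $X+Y$ subject to $\var Y\le\epsilon^2$, where $\epsilon>0$. Huang proved that one exists if $X$ is square-integrable. We show that this condition is also necessary. Our main result is that, for square-integrable $X$, the law of the least favorable noise is unique for every $\epsilon>0$ in two cases. In the first, $X$ has a density on an interval, locally bounded away from zero, with a regular power-type behavior at a finite endpoint. In the second, $X$ is the sum of a Gaussian variable and an independent bounded variable having an atom, or a jump of a density of bounded variation, at an end of its support. Neither case requires the best predictor to be linear. We deduce that uniqueness for all $\epsilon>0$ holds on a dense $G_\delta$ set of densities in $L^1((1+x^2)\,dx)$. We also show that uniqueness can fail for a positive analytic density with all moments finite.
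\end{abstract}

\section{Introduction}\label{sec:intro}

In 2023, Huang \cite{Huang} settled the existence question for the least favorable noise of Ernst, Kagan and Rogers \cite{EKR}. He proved that, for every square-integrable $X$, the prediction error
\[
E\big[(X-E[X|X+Y])^2\big]
\]
attains its maximum over all $Y$ that are independent of $X$ and satisfy $\var Y\le\epsilon^2$. The proof combines compactness with a semicontinuity property of the error. With the roles of signal and noise exchanged, concavity and semicontinuity of this error had also been studied by Wu and Verd\'u \cite{WV}.

A compactness argument does not say how many maximizers there are, and this paper asks whether there is only one. To our knowledge, uniqueness has been established only in situations where some admissible noise of variance $\epsilon^2$ makes the best predictor linear. The noise can then be read off from a power of the characteristic function of $X$. This happens for infinitely divisible $X$ \cite{EKR}, and more generally under the matching condition of Akyol, Viswanatha and Rose \cite{AVR}, who prove uniqueness of the matching law for analytic characteristic functions; see also \cite{ARB}. The matching condition is restrictive. For a uniform signal it fails unless $\epsilon^2/\var X$ is an integer \cite[Corollary 4]{AVR}.

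We strengthen the existence theorem of \cite{Huang} in two ways. First, we prove its converse: if $E[X^2]=\infty$, there is no least favorable noise for any $\epsilon>0$. Second, and principally, we prove uniqueness for every $\epsilon>0$ for the square-integrable signals satisfying condition (A) or (B) below, and for a generic signal density in the sense of Baire. Uniqueness matters for the use proposed in \cite{Huang}, where a volatile signal $X$ is replaced by $E[X|X+\hat Y_\epsilon]$ with $\hat Y_\epsilon$ least favorable. It guarantees that the law of this replacement is determined by the law of $X$ and by $\epsilon$.

Let us set up the problem so that no moment of $X$ is needed. Write $\mu$ for the law of $X$ and $S=X+Y$. For a Borel function $g$ and a finite measure $\nu$ on $\R$, put
\[
R_g(y):=E\big[(X-g(X+y))^2\big],\qquad \Phi(\nu):=\inf_g\int R_g\,d\nu .
\]
Suppose that $Y$ has law $\nu$ and is independent of $X$. If $E[X^2]<\infty$, then $\Phi(\nu)$ is the prediction error above. Since $X-g(S)=(S-g(S))-Y$, we also have, for arbitrary $X$,
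\begin{equation}\label{eq:swap}
\Phi(\nu)=E\big[(Y-E[Y|S])^2\big]\qquad\text{if }E[Y^2]<\infty .
\end{equation}
The functional $\Phi$ is concave and positively homogeneous, and it is unchanged by a translation of $\mu$ or of $\nu$. Let $\mathcal P_t$ be the set of laws with mean zero and second moment at most $t$, and let
\[
M(t):=\sup_{\nu\in\mathcal P_t}\Phi(\nu),\qquad t\ge0 .
\]
A law $\nu\in\mathcal P_{\epsilon^2}$, or a noise with this law, is \emph{least favorable at level $\epsilon$} if $\Phi(\nu)=M(\epsilon^2)$. Uniqueness always refers to the law. For square-integrable $X$, the function $L(X,\epsilon)=\inf_Y\var E[X|X+Y]$ of \cite{Huang} equals $\var X-M(\epsilon^2)$.

Our two conditions for uniqueness are the following.
\begin{enumerate}
\item[(A)] $X$ has a density $f$ which vanishes outside an open interval $I$ and is bounded away from zero on compact subsets of $I$. Moreover, $I$ has a finite endpoint which is \emph{regular}. This means that, as a function of the distance $x\in(0,\delta)$ from that endpoint, for some $\delta>0$, the density is either Lipschitz with a positive limit at $0$, or of the form
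\[
x^{\alpha-1}\ell(x^\beta),\qquad \alpha,\beta>0,\quad \ell\in C^\infty([0,\delta^\beta]),\quad \ell(0)>0 .
\]
\item[(B)] $X=V+Z$, where $Z$ is a non-degenerate Gaussian variable and $V$ is bounded and independent of $Z$. Moreover, at the smallest or the largest point of its support, $V$ either has an atom or has a jump of a density that is of bounded variation on $\R$.
\end{enumerate}
Condition (A) covers the uniform, triangular, beta, chi, Weibull and Pareto laws. It also covers any positive locally Lipschitz density on $\R$ conditioned on a proper subinterval. Condition (B) covers all finite mixtures of Gaussian laws with a common variance. These conditions are sufficient; we do not characterize all signals for which uniqueness holds.

The proof of uniqueness has three steps.
\begin{enumerate}[(i)]
\item By concavity, two least favorable laws have the same best predictor. The two densities of $S$ therefore solve the same linear equation.
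\item Optimality gives control of one tail of the noise. Under (A), its support is bounded on one side and has no long gaps. Under (B), the logarithmic derivative of the density of $S$ diverges in the tail.
\item In that tail, a contraction estimate shows that the ratio of the two densities is constant. This identity is then continued to the whole line.
\end{enumerate}
Step (i) is standard. It gives uniqueness at once in models where the posterior mean is known to determine the prior, such as the Gaussian model \cite{WV} and the Poisson model \cite{DP}. For identification by posterior means in uniform mixtures, see \cite{GW}. Our contribution lies in steps (ii) and (iii), which need no inversion formula.

Section \ref{sec:existence} contains the existence criterion, and Section \ref{sec:unique} the uniqueness theorems. Section \ref{sec:nonunique} gives two signals for which uniqueness fails. Section \ref{sec:L} draws consequences for $L(X,\epsilon)$. Two technical lemmas are proved in the Appendix.

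\section{Existence of the least favorable noise}\label{sec:existence}

In this section we show that square-integrability is the exact condition for existence (Theorem \ref{thm:existence}). Sufficiency rests on the following known fact \cite{WV,Huang}, whose short proof we include.

\begin{lemma}\label{lem:usc}
If $E[X^2]<\infty$, then $\Phi$ is weakly upper semicontinuous on the set of probability measures.
\end{lemma}

\begin{proof}
Bounded continuous functions are dense in $L^2(\mu*\nu)$, so the infimum defining $\Phi(\nu)$ may be restricted to them. For such $g$, the function $R_g$ is bounded and continuous. Hence $\Phi$ is an infimum of weakly continuous functionals.
\end{proof}

\begin{theorem}\label{thm:existence}
Let $X$ be any real random variable and let $\epsilon>0$. A least favorable noise at level $\epsilon$ exists if and only if $E[X^2]<\infty$. If $E[X^2]=\infty$, then $M(\epsilon^2)=\epsilon^2$.
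\end{theorem}

\begin{proof}
Put $t=\epsilon^2$. The set $\mathcal P_t$ is weakly compact, so Lemma \ref{lem:usc} gives existence when $E[X^2]<\infty$. This is Huang's theorem.

Assume that $E[X^2]=\infty$. By \eqref{eq:swap}, $M(t)\le t$. Fix $K>0$ and $\eta\in(0,1/2)$ with $\eta K^2<t$. For large $N$, put
\[
A=[-K,K],\qquad B=[-N,N],\qquad v_N=\int_Bx^2\,\mu(dx),\qquad \theta=\frac{t-\eta K^2}{v_N}.
\]
As $N\to\infty$ we have $v_N\to\infty$ and $\theta\to0$. Thus, for large $N$,
\[
\nu_N:=\eta\,\mu|_A+\theta\,\mu|_B+\big(1-\eta\mu(A)-\theta\mu(B)\big)\delta_0
\]
is a probability measure with second moment at most $t$. Centering it shows that $\Phi(\nu_N)\le M(t)$. For every $g$, and $N$ so large that $\sqrt{v_N}\ge K$,
\begin{align*}
\int R_g\,d\nu_N
&\ge\int_A\int_B\Big[\theta\big(x-g(x+x')\big)^2+\eta\big(x'-g(x+x')\big)^2\Big]\mu(dx')\,\mu(dx)\\
&\ge\frac{\theta\eta}{\theta+\eta}\int_A\int_B(x-x')^2\,\mu(dx')\,\mu(dx)
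\ \ge\ \frac{\theta\eta}{\theta+\eta}\,\mu(A)\big(\sqrt{v_N}-K\big)^2 .
\end{align*}
The second inequality comes from minimizing over the value $g(x+x')$, and the third from Minkowski's inequality. Letting $N\to\infty$ gives $M(t)\ge\mu(A)(t-\eta K^2)$. Letting $\eta\to0$ and then $K\to\infty$ gives $M(t)=t$.

Suppose that some $Y$ attains this value. By \eqref{eq:swap}, $E[Y^2]=t$ and $E[Y|S]=0$. Hence
\[
E[Ye^{i\xi Y}]\,E[e^{i\xi X}]=E[Ye^{i\xi S}]=0\qquad\text{for all }\xi\in\R .
\]
So $E[Ye^{i\xi Y}]=0$ for $\xi$ near $0$. Differentiating at $0$ yields $E[Y^2]=0$, a contradiction.
\end{proof}

\section{Uniqueness of the least favorable noise}\label{sec:unique}

This section proves uniqueness under (A) or (B) (Theorem \ref{thm:unique}) and for a generic density (Theorem \ref{thm:generic}). From now on $0<\sigma^2:=\var X<\infty$.

We first replace the variance constraint by a penalty. The function $M$ is concave and nondecreasing, and $M(0)=0$. The best affine predictor gives
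\begin{equation}\label{eq:linear}
M(t)\le\frac{\sigma^2t}{\sigma^2+t}.
\end{equation}
Equality holds at $t=n\sigma^2$ for each integer $n\ge1$. Indeed, if $Y$ is a sum of $n$ independent copies of $X-E[X]$, the best predictor is affine by exchangeability. Thus $M$ has supremum $\sigma^2$ and never attains it.

Fix $\epsilon>0$ and a supporting line of $M$ at $\epsilon^2$:
\[
M(t)\le a+\lambda t\quad(t\ge0),\qquad M(\epsilon^2)=a+\lambda\epsilon^2 .
\]
Then $a\ge M(0)=0$. Also $\lambda>0$, since otherwise $M$ would attain its supremum at $\epsilon^2$. Put $\Lambda(\nu):=\int(a+\lambda y^2)\,\nu(dy)$. Let $\nu$ be a nonzero finite measure with finite second moment and barycenter $\bar y$. Normalizing and centering $\nu$, we obtain
\begin{equation}\label{eq:lagrange}
\Phi(\nu)\le\Lambda(\nu)-\lambda\,\nu(\R)\,\bar y^2\le\Lambda(\nu).
\end{equation}
We call such a measure \emph{extremal} if $\Phi(\nu)=\Lambda(\nu)$.

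\begin{lemma}\label{lem:extremal}
\begin{enumerate}[(i)]
\item An extremal measure has barycenter $0$.
\item A least favorable law at level $\epsilon$ is extremal and has variance $\epsilon^2$.
\item If $\nu_1,\nu_2$ are extremal probability measures, so is $\nu=(\nu_1+\nu_2)/2$. Any version $g$ of $E[X|S=\cdot\,]$ under $\nu$ is also a version under $\nu_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:lagrange}. For a least favorable $\nu$ we have $a+\lambda\epsilon^2=\Phi(\nu)\le\Lambda(\nu)\le a+\lambda\epsilon^2$, which gives (ii); the statement on the variance is due to \cite{Huang}. For (iii),
\[
\Lambda(\nu)\ge\Phi(\nu)=\tfrac12\int R_g\,d\nu_1+\tfrac12\int R_g\,d\nu_2\ge\tfrac12\Phi(\nu_1)+\tfrac12\Phi(\nu_2)=\Lambda(\nu).
\]
Equality holds throughout, so $\nu$ is extremal and $g$ attains $\Phi(\nu_1)$.
\end{proof}

Suppose that $X$ has a density $f$, and write $xf$ for the function $x\mapsto xf(x)$. In the situation of Lemma \ref{lem:extremal}(iii), put
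\[
p=f*\nu,\qquad q=(xf)*\nu,\qquad p_1=f*\nu_1,\qquad q_1=(xf)*\nu_1 .
\]
Then, almost everywhere,
\begin{equation}\label{eq:common}
q=gp,\qquad q_1=gp_1,\qquad 0\le p_1\le2p .
\end{equation}
Our task is to deduce that $\nu_1=\nu$. In doing so we may translate $X$, and we may multiply $X$ and $Y$ by a common nonzero constant. These operations carry supporting lines to supporting lines and extremal measures to extremal measures.

We treat (A) first, normalized so that $I=(0,D)$ with $0<D\le\infty$ and $0$ is the regular endpoint. In the Lipschitz case we set $\alpha=1$. The next lemma is proved in the Appendix. It is a local form of the integral equation satisfied by infinitely divisible densities on a half-line \cite{SvH}, although $X$ need not be infinitely divisible.

\begin{lemma}\label{lem:kernel}
Under {\rm(A)}, there are $\delta\in(0,D)$ and a Borel function $k$ on $(0,\delta)$ such that $|k-\alpha|\le\alpha/4$ and
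\[
xf(x)=\int_0^xk(x-z)f(z)\,dz\qquad\text{for a.e. }x\in(0,\delta).
\]
\end{lemma}

By Fubini's theorem, every finite signed measure $\rho$ carried by $[c,\infty)$ then satisfies
\begin{equation}\label{eq:volterra}
\big((xf)*\rho\big)(s)=\int_c^sk(s-r)\,(f*\rho)(r)\,dr\qquad\text{for a.e. }s\in(c,c+\delta).
\end{equation}
To use this identity we need information on the support of the noise.

\begin{lemma}\label{lem:support}
Assume {\rm(A)}, and let $\nu$ be an extremal probability measure. Then $y_0:=\inf\supp\nu$ is finite, and $\nu((c-D,c))>0$ for every $c\in\supp\nu$ with $c>y_0$.
\end{lemma}

\begin{proof}
Choose $K>0$ with $\lambda K^2>E[X^2]$. Let $\nu'$ be the restriction of $\nu$ to $[-K,\infty)$, which is nonzero because $\nu$ is centered, and let $\nu''=\nu-\nu'$. When $Y\ge-K$ we have $0\le X\le S+K$. Hence $\Phi(\nu')$ is attained by a function $\tilde g$ with $0\le\tilde g(s)\le(s+K)^+$ for all $s$. For $y<-K$ this gives $0\le\tilde g(X+y)\le X$, and so $R_{\tilde g}(y)\le E[X^2]$. Therefore
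\[
\Lambda(\nu)=\Phi(\nu)\le\int R_{\tilde g}\,d\nu\le\Lambda(\nu')+E[X^2]\,\nu''(\R).
\]
It follows that $\lambda K^2\nu''(\R)\le\Lambda(\nu'')\le E[X^2]\,\nu''(\R)$. Thus $\nu''=0$ and $y_0\ge-K$.

The second assertion is clear if $D=\infty$. Let $D<\infty$ and suppose that $\nu((c-D,c))=0$. Then $\nu=\nu^-+\nu^+$, where $\nu^-$ and $\nu^+$ are nonzero and are carried by $(-\infty,c-D]$ and $[c,\infty)$ respectively. Almost surely $S<c$ under $\nu^-$ and $S>c$ under $\nu^+$. The two best predictors can therefore be glued together, and $\Phi(\nu)=\Phi(\nu^-)+\Phi(\nu^+)$. By \eqref{eq:lagrange}, both $\nu^-$ and $\nu^+$ are extremal, so both have barycenter $0$. This is impossible, since their barycenters differ by at least $D$.
\end{proof}

We shall also use Titchmarsh's convolution theorem \cite[Theorem 4.3.3]{Hormander}: for nonzero compactly supported signed measures $\rho_1,\rho_2$ on $\R$,
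\[
\min\supp(\rho_1*\rho_2)=\min\supp\rho_1+\min\supp\rho_2 .
\]
By truncation, the same holds for nonzero finite signed measures whose supports are bounded below.

\begin{proposition}\label{prop:A}
Under {\rm(A)}, there is only one extremal probability measure.
\end{proposition}

\begin{proof}
Let $\nu_1,\nu_2$ be extremal probability measures and let $\nu$ be their average. We use the notation of \eqref{eq:common} and of Lemmas \ref{lem:kernel} and \ref{lem:support}.

\emph{Step 1: $p_1/p$ is constant on $J=(y_0,y_0+\delta)$.} We have $p>0$ on $J$, because $y_0\in\supp\nu$ and $f>0$ on $(0,\delta)$. On $J$ define
\[
P(s)=\int_{y_0}^sp(r)\,dr,\qquad u=\frac{p_1}{p},\qquad U(s)=\frac1{P(s)}\int_{y_0}^su(r)p(r)\,dr .
\]
Let $W\le2$ be the essential supremum of $|u-U|$ on $J$. The function $U$ is locally absolutely continuous, with $U'=(u-U)p/P$. Hence $|U(r)-U(s)|\le W\log(P(s)/P(r))$ for $r<s$ in $J$, and
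\begin{equation}\label{eq:osc}
\int_{y_0}^s|u(r)-U(s)|\,p(r)\,dr\le W\int_{y_0}^s\Big(1+\log\frac{P(s)}{P(r)}\Big)p(r)\,dr=2WP(s).
\end{equation}
By \eqref{eq:common}, $q_1=uq$. Applying \eqref{eq:volterra} to $\nu_1$ and to $\nu$, we find that for a.e. $s\in J$,
\begin{align*}
\big(u(s)-U(s)\big)q(s)&=\int_{y_0}^sk(s-r)\big(u(r)-U(s)\big)p(r)\,dr\\
&=\int_{y_0}^s\big(k(s-r)-\alpha\big)\big(u(r)-U(s)\big)p(r)\,dr .
\end{align*}
The second equality uses the definition of $U(s)$. By \eqref{eq:osc}, the last integral is at most $\alpha WP(s)/2$ in absolute value. By \eqref{eq:volterra}, $q(s)\ge3\alpha P(s)/4$. Thus $W\le2W/3$, so $W=0$. Then $U'=0$, and $u$ is a.e. equal on $J$ to a constant $u_0$.

\emph{Step 2: continuation.} Put $\rho=\nu_1-u_0\nu$ and $h=f*\rho=p_1-u_0p$. Suppose that $\rho\ne0$, and let $c=\min\supp\rho$, which belongs to $\supp\nu$. By Titchmarsh's theorem, $h$ does not vanish a.e. on any interval $(c,c+\delta')$. Step 1 therefore shows that $c>y_0$.

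By Lemma \ref{lem:support}, some compact set $F\subset(c-D,c)$ has $\nu(F)>0$. If $\delta'\in(0,\delta)$ is small, the differences $s-y$ with $s\in[c,c+\delta']$ and $y\in F$ lie in a compact subset of $(0,D)$. Hence $q\ge q_0$ on $[c,c+\delta']$ for some constant $q_0>0$. By \eqref{eq:common}, $(xf)*\rho=gh$, and $g=q/p$ a.e. on this interval. So \eqref{eq:volterra} gives
\[
|h(s)|\le\frac{2\alpha}{q_0}\,p(s)\int_c^s|h(r)|\,dr\qquad\text{for a.e. }s\in(c,c+\delta').
\]
Since $p$ is integrable, Gronwall's inequality forces $h=0$ a.e. on $(c,c+\delta')$, a contradiction. Thus $\nu_1=u_0\nu$. Comparing total masses gives $\nu_1=\nu$, and hence $\nu_1=\nu_2$.
\end{proof}

We turn to (B). We normalize so that $Z$ is standard Gaussian, $0\le V\le D<\infty$, and the atom or the jump is at $0$. In this case the noise need not be bounded below. The following lemma, proved in the Appendix, takes the place of Lemma \ref{lem:support}.

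\begin{lemma}\label{lem:tail}
Assume {\rm(B)}. If $\nu$ is an extremal probability measure and $p=f*\nu$, then $p'(s)/p(s)\to+\infty$ as $s\to-\infty$.
\end{lemma}

\begin{proposition}\label{prop:B}
Under {\rm(B)}, there is only one extremal probability measure.
\end{proposition}

\begin{proof}
For $\tau>0$, let $\mathcal M_\tau$ be the convolution Banach algebra of signed Radon measures $\rho$ on $[0,\infty)$ for which the norm $\int e^{-\tau x}|\rho|(dx)$ is finite. A finite signed measure $\rho$ on $[0,D]$ with $\rho(\{0\})\ne0$ is invertible in $\mathcal M_\tau$ for large $\tau$. Indeed, the norm of its restriction to $(0,D]$ tends to $0$ as $\tau\to\infty$, so a Neumann series gives the inverse.

Let $\mu_V$ be the law of $V$. We claim that
\begin{equation}\label{eq:kappa}
x\mu_V=\kappa*\mu_V\qquad\text{for some $\tau>0$ and some }\kappa\in\mathcal M_\tau .
\end{equation}
If $V$ has an atom at $0$, take $\kappa=(x\mu_V)*\mu_V^{-1}$. In the other case $\mu_V=H*\rho$, where $H$ is Lebesgue measure on $[0,\infty)$ and $\rho$ is the distributional derivative of the density of $V$. This is a finite signed measure on $[0,D]$ with an atom at $0$. Since $xH=H*H$, we have $x\mu_V=H*H*\rho+H*(x\rho)$, and we take $\kappa=H+(x\rho)*\rho^{-1}$.

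The standard Gaussian density $\varphi$ satisfies $x\varphi=-\varphi'$, and $f=\mu_V*\varphi$. So \eqref{eq:kappa} gives
\begin{equation}\label{eq:stein}
xf=\kappa*f-f' .
\end{equation}

Now let $\nu_1,\nu_2$ be extremal probability measures with average $\nu$. The functions $p,q,p_1,q_1$ are continuous and $p>0$. Thus \eqref{eq:common} holds everywhere with $g=q/p$. Choose $T>\tau$ such that $\int xe^{-Tx}|\kappa|(dx)\le1/2$. By Lemma \ref{lem:tail}, there is $s_0$ such that
\[
p(s-x)\le e^{-Tx}p(s)\qquad(s\le s_0,\ x\ge0).
\]
In particular $|\kappa|*p$ is finite on $(-\infty,s_0]$. On this half-line we may therefore convolve \eqref{eq:stein} with $\nu$ and with $\nu_1$, obtaining
\[
p'=\kappa*p-gp,\qquad p_1'=\kappa*p_1-gp_1 .
\]
It follows that $u=p_1/p$ satisfies
\[
u'(s)=\int\big(u(s-x)-u(s)\big)\frac{p(s-x)}{p(s)}\,\kappa(dx),\qquad s\le s_0 .
\]
Since $0\le u\le2$, this shows that $W:=\sup_{s\le s_0}|u'(s)|$ is finite. Inserting the bound $|u(s-x)-u(s)|\le Wx$ in the same identity gives $W\le W/2$. Hence $u$ is constant on $(-\infty,s_0]$.

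The functions $p$ and $p_1$ are Gaussian convolutions, so they are real analytic. They are thus proportional on $\R$, and equal because both have integral $1$. The characteristic function of $X$ is entire, so its zeros are isolated. Taking Fourier transforms in $f*\nu_1=f*\nu$ now gives $\nu_1=\nu$, and hence $\nu_1=\nu_2$.
\end{proof}

These two propositions yield our main theorem.

\begin{theorem}\label{thm:unique}
Let $X$ be square-integrable and satisfy {\rm(A)} or {\rm(B)}. Then, for every $\epsilon>0$, there is exactly one least favorable law at level $\epsilon$.
\end{theorem}

\begin{proof}
Such a law exists by Theorem \ref{thm:existence}. Fix a supporting line at $\epsilon^2$. By Lemma \ref{lem:extremal}(ii), all least favorable laws at level $\epsilon$ are extremal for this line. They coincide by Proposition \ref{prop:A} or Proposition \ref{prop:B}.
\end{proof}

Next we pass to generic signals. Let $\mathcal D$ be the set of probability densities on $\R$ with finite second moment, equipped with the complete metric
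\[
d(f,\tilde f)=\int(1+x^2)\,|f(x)-\tilde f(x)|\,dx .
\]
We write $\Phi_f$ and $M_f$ to show the dependence on the density of $X$.

\begin{lemma}\label{lem:stable}
Suppose that $f_n\to f$ in $\mathcal D$ and $\epsilon_n\to\epsilon>0$. Let $\nu_n$ be least favorable for $f_n$ at level $\epsilon_n$. Then $\{\nu_n\}$ is tight, and each of its weak limit points is least favorable for $f$ at level $\epsilon$.
\end{lemma}

\begin{proof}
We first show that $\Phi_{f_n}\to\Phi_f$ uniformly over probability measures. Let $X^K$ be the point of $[-K,K]$ nearest to $X$, and put $\Phi_f^K(\nu)=\inf_gE[(X^K-g(X+Y))^2]$. The distance to a subspace of $L^2$ is a $1$-Lipschitz function, so
\[
\Big|\Phi_f(\nu)^{1/2}-\Phi^K_f(\nu)^{1/2}\Big|\le\Big(\int_{|x|>K}x^2f(x)\,dx\Big)^{1/2},
\]
and likewise for $f_n$. In the definition of $\Phi^K_f$ we may assume that $|g|\le K$. Hence $|\Phi^K_{f_n}(\nu)-\Phi^K_f(\nu)|\le4K^2d(f_n,f)$. Letting $n\to\infty$ and then $K\to\infty$ shows that $\Phi_{f_n}^{1/2}\to\Phi_f^{1/2}$ uniformly. The second moments of the $f_n$ are bounded, so $\Phi_{f_n}\to\Phi_f$ uniformly as well.

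Tightness follows from the variance bounds. If $\nu_n\to\nu$ along a subsequence, then $\nu\in\mathcal P_{\epsilon^2}$. The concave function $M_f$ is continuous on $(0,\infty)$. Lemma \ref{lem:usc} and the uniform convergence therefore give, along this subsequence,
\[
\Phi_f(\nu)\ge\limsup_n\Phi_f(\nu_n)=\limsup_nM_{f_n}(\epsilon_n^2)=M_f(\epsilon^2).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:generic}
The densities for which the least favorable law is unique at every level $\epsilon>0$ form a dense $G_\delta$ subset of $\mathcal D$.
\end{theorem}

\begin{proof}
For an integer $j\ge1$, let $\mathcal F_j$ be the set of $f\in\mathcal D$ that have, at some level $\epsilon\in[1/j,j]$, two least favorable laws at L\'evy distance at least $1/j$. By Lemma \ref{lem:stable}, $\mathcal F_j$ is closed. The set in the theorem is the complement of $\bigcup_j\mathcal F_j$, so it is a $G_\delta$ set. Consider the densities that are step functions with finitely many steps, positive on a bounded interval and zero outside it. They are dense in $\mathcal D$ and satisfy (A). By Theorem \ref{thm:unique}, they all belong to this set.
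\end{proof}

\section{Non-uniqueness of the least favorable noise}\label{sec:nonunique}

This section shows that Theorem \ref{thm:unique} cannot be extended to all square-integrable signals. The first example is elementary, and we claim no priority for it. The second uses the classical fact that distinct characteristic functions can agree on an interval \cite[Chapter XV]{Feller}.

\begin{proposition}\label{prop:nonunique}
There are infinitely many least favorable laws in each of the following cases.
\begin{enumerate}[(i)]
\item $P(X=1)=P(X=-1)=1/2$ and $0<\epsilon<1$.
\item $X=V+Z$ and $\epsilon^2=\var X$, where $Z$ is standard Gaussian and $V$ is a suitable symmetric variable, independent of $Z$, with all moments finite.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $g(s)$ be the point of $[-1,1]$ nearest to $s$. Then $R_g(y)=\frac12\min(y^2,4)$, so $M(\epsilon^2)\le\epsilon^2/2$. For $0<r<1$, the law
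\[
\nu_r=(1-r)\,\delta_{-2r}+r\,\delta_{2-2r}
\]
has mean $0$ and variance $4r(1-r)$. Under $\nu_r$, the observation determines $X$ unless $S=1-2r$. This event has probability $1/2$, and on it the conditional variance of $X$ is $4r(1-r)$. So $\Phi(\nu_r)=2r(1-r)$. The two roots of $4r(1-r)=\epsilon^2$ thus give two distinct least favorable laws. By concavity, all their mixtures are least favorable too.

(ii) Let $h$ be the Fourier transform of a nonzero, real, even, smooth function supported in $[-1/2,1/2]$, scaled so that $\int h^2=1$. Let $V$ have density $h^2$. Then $V$ is symmetric and has all moments, and the characteristic function $\hat f$ of $X$ vanishes outside $[-1,1]$. For $|\theta|\le1$, put
\[
\nu_\theta(dy)=f(y)(1+\theta\cos3y)\,dy .
\]
Its Fourier transform is $\hat f(\xi)+\frac\theta2\big(\hat f(\xi+3)+\hat f(\xi-3)\big)$, which equals $\hat f(\xi)$ for $|\xi|\le2$. Hence the $\nu_\theta$ are distinct probability measures with mean $0$ and variance $\sigma^2$. The Fourier transforms of $f$ and $xf$ vanish outside $[-1,1]$, so $p=f*\nu_\theta$ and $q=(xf)*\nu_\theta$ do not depend on $\theta$. Neither does $\Phi(\nu_\theta)=\sigma^2-\int q^2/p$. Finally, $\nu_0=\mu$ attains the bound \eqref{eq:linear} at $t=\sigma^2$.
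\end{proof}

\begin{remark}
By (i), the Gaussian summand cannot be removed from {\rm(B)}. In (ii), the density of $X$ is positive and real analytic on $\R$. So the boundedness of $V$ and the endpoint condition in {\rm(B)} cannot together be replaced by finiteness of all moments, and the requirement of a regular finite endpoint cannot simply be deleted from {\rm(A)}.
\end{remark}

\section{Properties of \texorpdfstring{$L(X,\epsilon)$}{L(X,epsilon)}}\label{sec:L}

We close with the dependence on $\epsilon$. Huang \cite{Huang} showed that $L(X,\epsilon)$ is strictly decreasing and right continuous. Part (i) below, which gives continuity from both sides, is a direct consequence of the concavity observed in \cite{WV}. Parts (ii) and (iii) rely on Section \ref{sec:unique}.

\begin{theorem}\label{thm:L}
Let $X$ be non-degenerate and square-integrable.
\begin{enumerate}[(i)]
\item The function $t\mapsto L(X,\sqrt t)$ is convex and $1$-Lipschitz on $[0,\infty)$.
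\item Under {\rm(A)} or {\rm(B)}, this function is strictly convex.
\item Under {\rm(A)} or {\rm(B)}, the least favorable law depends continuously on $\epsilon>0$ in the quadratic Wasserstein distance. It is symmetric if $X-E[X]$ is symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $L(X,\sqrt t)=\sigma^2-M(t)$, where $M$ is concave and nondecreasing and $0\le M(t)\le t$. This proves (i).

Suppose that $M$ is affine on $[t_1,t_2]$ with $0<t_1<t_2$. The same line then supports $M$ at $t_1$ and at $t_2$. By Theorem \ref{thm:existence} and Lemma \ref{lem:extremal}(ii), this line has extremal probability measures with variances $t_1$ and $t_2$. This contradicts Proposition \ref{prop:A} or Proposition \ref{prop:B}, and proves (ii).

Lemma \ref{lem:stable} and Theorem \ref{thm:unique} show that the least favorable law is weakly continuous in $\epsilon$. Its second moment $\epsilon^2$ is continuous as well, which gives continuity in the quadratic Wasserstein distance. If $X-E[X]$ is symmetric, the reflection of the least favorable law is least favorable, so it is the same law.
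\end{proof}

\section{Appendix}

We prove Lemmas \ref{lem:kernel} and \ref{lem:tail}, keeping the normalizations of Section \ref{sec:unique}.

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
We work on the interval $(0,\delta)$ of condition (A), and convolutions are taken over $(0,x)$. For $\gamma>0$ put $e_\gamma(x)=x^{\gamma-1}/\Gamma(\gamma)$. Then $e_\gamma*e_{\gamma'}=e_{\gamma+\gamma'}$ and $xe_\gamma=\gamma e_{\gamma+1}$. We first show that
\begin{equation}\label{eq:rep}
f=c_0(e_\alpha+e_\alpha*r),\qquad |r|\le Ce_\omega,
\end{equation}
for some function $r$ and some constants $c_0,C>0$ and $\omega\in(0,1]$.

In the Lipschitz case, take $c_0=f(0+)$, $r=f'/c_0$ and $\omega=1$. In the other case, fix an integer $n>\alpha$ and an integer $N$ with $\alpha-1+N\beta>n$. Taylor's formula for $\ell$ gives
\[
f=\sum_{j=0}^{N-1}c_je_{\alpha+j\beta}+h,\qquad h(x)=x^{\alpha-1+N\beta}\,\tilde\ell(x^\beta),
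\]
where $c_0=\Gamma(\alpha)\ell(0)>0$ and $\tilde\ell\in C^\infty([0,\delta^\beta])$. For $0\le i\le n$ we have $h^{(i)}(x)=O(x^{\alpha-1+N\beta-i})$, so these derivatives are bounded and tend to $0$ at $0$. Hence
\[
h=e_n*h^{(n)}=e_\alpha*\big(e_{n-\alpha}*h^{(n)}\big),
\]
and $e_{n-\alpha}*h^{(n)}$ is bounded. This proves \eqref{eq:rep} with $\omega=\min(\beta,1)$ and $c_0r=\sum_{j=1}^{N-1}c_je_{j\beta}+e_{n-\alpha}*h^{(n)}$.

Put $\tilde r=\sum_{j\ge1}(-r)^{*j}$. The series converges absolutely, with $|\tilde r|\le\sum_{j\ge1}C^je_{j\omega}\le C'e_\omega$ on $(0,\delta)$. Since $r+\tilde r+r*\tilde r=0$, we have $c_0e_\alpha=f+\tilde r*f$. Multiplication by $x$ obeys the product rule for convolutions. Thus \eqref{eq:rep} gives
\begin{align*}
xf&=\alpha c_0(e_{\alpha+1}+e_{\alpha+1}*r)+c_0e_\alpha*(xr)\\
&=\alpha\,e_1*f+(xr)*(f+\tilde r*f).
\end{align*}
As $e_1=1$, this reads $xf=k*f$ with
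\[
k=\alpha+xr+(xr)*\tilde r=\alpha+O(x^\omega).
\]
Decreasing $\delta$ ensures that $\delta<D$ and $|k-\alpha|\le\alpha/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $q=(xf)*\nu$ and $g=q/p$. All conditional laws given $S=s$ are those defined by Bayes' formula, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

\emph{Step 1: the risk of $g$.} We need the usual first-order condition for a least favorable law (compare \cite{EKR,DBPS}):
\begin{equation}\label{eq:kkt}
R_g(y)\le a+\lambda y^2\ \text{ for all }y,\qquad\text{with equality for $\nu$-a.e. }y .
\end{equation}
To prove it, fix $y$. For $\theta>0$, the infimum $\Phi(\nu+\theta\delta_y)$ is attained by
\[
g_\theta(s)=\frac{q(s)+\theta(s-y)f(s-y)}{p(s)+\theta f(s-y)} .
\]
By \eqref{eq:lagrange} and the extremality of $\nu$,
\[
\Phi(\nu)+\theta R_{g_\theta}(y)\le\Phi(\nu+\theta\delta_y)\le\Phi(\nu)+\theta(a+\lambda y^2).
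\]
As $\theta\to0$, $g_\theta\to g$ pointwise, and Fatou's lemma gives the inequality in \eqref{eq:kkt}. Equality holds $\nu$-a.e. because $\int R_g\,d\nu=\Lambda(\nu)$.

Put $b(s)=E[Y+V|S=s]$. Differentiating the Gaussian kernel gives Tweedie's formulas \cite{Efron},
\[
b(s)=s+\frac{p'(s)}{p(s)},\qquad b'(s)=\var(Y+V|S=s)\ge0 .
\]
We have $s-g(s)=E[Y|S=s]$, which differs from $b(s)$ by at most $D$. Therefore
\begin{equation}\label{eq:brisk}
\Big|\,\|b(y+X)-y\|-R_g(y)^{1/2}\Big|\le D\qquad\text{for all }y .
\end{equation}

\emph{Step 2: intervals on which $b$ varies little.} Suppose the lemma is false. Then there are $C\ge0$ and $s_n\to-\infty$ with $p'(s_n)/p(s_n)\le C$. Since $p$ is continuous and positive and tends to $0$ at $-\infty$, it attains its maximum over $(-\infty,s_n]$ at some point $t_n$. Either $t_n=s_n$ or $p'(t_n)=0$. In both cases $b(t_n)-t_n\le C$. As $b$ is nondecreasing,
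\[
-2\le\log\frac{p(t_n)}{p(t_n-2)}-2=\int_{t_n-2}^{t_n}\big(b(s)-t_n\big)\,ds\le\big(b(t_n-1)-t_n\big)+C .
\]
Consequently
\begin{equation}\label{eq:flat}
-C-2\le b(s)-t_n\le C\qquad\text{for }s\in[t_n-1,t_n].
\end{equation}
By the mean value theorem, $b'(r_n)\le2C+2$ at some point $r_n$ of this interval. Hence
\[
E\big[(Y+V-t_n)^2\,\big|\,S=r_n\big]\le2C+2+(C+2)^2 .
\]
The variable $V$ is bounded, and the conditional law of $Y$ is absolutely continuous with respect to $\nu$. So there is a constant $C_1$ such that $\nu([t_n-C_1,t_n+C_1])>0$ for all $n$. Choose $y_n$ in this interval at which equality holds in \eqref{eq:kkt}. Then $y_n\to-\infty$. Passing to a subsequence, we may assume that all $y_n$ are negative and that $t_n-y_n$ converges to some $x_0\in\R$.

\emph{Step 3: rescaling.} Define nondecreasing functions
\[
B_n(x)=\frac{b(y_n+x)-y_n}{|y_n|}.
\]
Applying \eqref{eq:kkt} and \eqref{eq:brisk} at $y_n$ and at $y_n+z$, we obtain
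\begin{equation}\label{eq:Bn}
\lim_nE[B_n(X)^2]=\lambda,\qquad \limsup_nE[B_n(z+X)^2]\le\lambda\quad\text{for each }z\in\R .
\end{equation}
By monotonicity,
\[
B_n(x)^2\,\min\{P(X\ge x),P(X\le x)\}\le E[B_n(X)^2].
\]
Since $f>0$ everywhere, the $B_n$ are therefore uniformly bounded on compact sets. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $B$.

Fatou's lemma and \eqref{eq:Bn} give $E[B(z+X)^2]\le\lambda$ for every $z$. Letting $z\to\pm\infty$ and using Fatou's lemma again gives $B(\pm\infty)^2\le\lambda$. Since $B$ is monotone, $B^2\le\lambda$ everywhere. By \eqref{eq:flat}, $B=0$ on $(x_0-1,x_0)$. As $\lambda>0$ and $f>0$, we conclude that
\begin{equation}\label{eq:strict}
E[B(X)^2]<\lambda .
\end{equation}

It remains to show that $E[B_n(X)^2]\to E[B(X)^2]$ along the subsequence. Take $z=D+1$. For large positive $x$ we have $f(x)\le\varphi(x-D)$ and $f(x-z)\ge\varphi(x-D-1)$. For large negative $x$ we have $f(x)\le\varphi(x)$ and $f(x+z)\ge\varphi(x+1)$. Hence
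\[
\eta_K:=\sup_{|x|>K}\frac{f(x)}{f(x-z)+f(x+z)}\longrightarrow0\qquad\text{as }K\to\infty .
\]
By \eqref{eq:Bn} at $z$ and at $-z$,
\[
\limsup_n\int_{|x|>K}B_n(x)^2f(x)\,dx\le2\lambda\eta_K .
\]
On $[-K,K]$ we may use bounded convergence. Thus $E[B_n(X)^2]\to E[B(X)^2]$, and \eqref{eq:Bn} gives $E[B(X)^2]=\lambda$. This contradicts \eqref{eq:strict}.
\end{proof}

\end{document}
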